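# Blind Network Revenue Management and Bandits with Knapsacks Under Limited Switches: Sharp Phase Transitions Below $\sqrt T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the regret in network revenue management depends on the number of price changes when the fluid linear program is nondegenerate. With $K$ price vectors, $d$ resources, $s$ switches and unknown demand, the minimax regret over such instances is $\widetilde\Theta(T^{2/(2^\nu+1)})$, where $\nu=\lfloor (s-K)/d\rfloor$. Thus $K+2d$ switches already beat $\sqrt T$, and each further phase takes $d$ switches, however large the menu is. With known demand we find the loss from limited switches on every nondegenerate instance with nonsingular noise, which answers a question of Simchi-Levi, Xu and Zhao for these instances. Both characterizations are tight up to constant factors, uniformly in $s$ and $T$, and both extend to bandits with knapsacks. Regularity cannot be dropped: on one degenerate instance, bounded regret takes $\Omega(\sqrt T)$ switches instead of $O(\log\log T)$.

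## 1. Introduction

We consider a firm that sells products made from $d$ finite resources over $T$ periods, by posting one of $K$ price vectors in each period. With known demand this is network revenue management (NRM; Gallego and van Ryzin 1997). With unknown demand it is blind network revenue management (BNRM; Besbes and Zeevi 2012), a special case of bandits with knapsacks (BwK; Badanidiyuru et al. 2018).

Sellers often allow themselves only a few price changes (Feng and Gallego 1995, Cheung et al. 2017). Simchi-Levi, Xu and Zhao (2019), henceforth SXZ, showed that the worst-case regret with $s$ switches is

$$\widetilde\Theta\big(T^{1/(2-2^{-\nu'})}\big),\qquad \nu'=\lfloor (s-d-1)/(K-1)\rfloor. \tag{1}$$

This rate improves once every $K-1$ switches and never falls below $\sqrt T$. The resources only shift the thresholds by $d$.

The hard instances behind (1) approach degeneracy as $T$ grows. A fixed instance is generically nondegenerate, and there free switching gives regret $O(1)$ with known demand (Jasin and Kumar 2012) and $O(\log T)$ with unknown demand (Flajolet and Jaillet 2015, Li, Sun and Ye 2021, Kumar and Kleinberg 2022). These policies may change action in every period. What a switching budget costs on such instances has remained unknown. Even for known demand, SXZ prove only an $\widetilde O(\sqrt T)$ bound and pose the exact rate as an open problem in their appendix.

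### 1.1. Contributions

For integers $\nu\ge1$, define

$$f_\nu(T)=T^{2^{-\nu}}\big(1+2^{1-\nu}\log T\big)^{\frac12-2^{-\nu}},\qquad
g_\nu(T)=T^{\frac{2}{2^\nu+1}}\Big(1+\frac{2\log T}{2^\nu+1}\Big)^{\frac{2^{\nu-1}-1}{2^\nu+1}}.$$

We call an instance *regular* if its fluid program is nondegenerate and its noise is nonsingular (Definition 1).

First, with unknown demand, the minimax regret over regular instances with a fixed margin is

$$\Theta\big(\log T+g_\nu(T)\big),\qquad \nu=\lfloor (s-K)/d\rfloor\ge1 .$$

Second, with known demand, on every regular instance whose fluid solution uses $\Lambda\ge2$ price vectors, one plus the loss from limited switches is

$$\Theta\big(f_\nu(T)\big),\qquad \nu=\lfloor s/(\Lambda-1)\rfloor\ge1 .$$

The constants depend on neither $s$ nor $T$. The first four phases have the following orders.

| $\nu$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Unknown demand, $s=K+\nu d$ | $T^{2/3}$ | $T^{2/5}\log^{1/5}T$ | $T^{2/9}\log^{1/3}T$ | $T^{2/17}\log^{7/17}T$ |
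| Known demand, $s=\nu(\Lambda-1)$ | $T^{1/2}$ | $T^{1/4}\log^{1/4}T$ | $T^{1/8}\log^{3/8}T$ | $T^{1/16}\log^{7/16}T$ |

Third, we give a fixed degenerate instance on which the loss with known demand is at least $c\sqrt T/(s+1)-C$ for every $s$. So no constant budget improves the exponent $1/2$ on all instances.

### 1.2. Challenges and Approaches

#### 1.2.1. Algorithmic techniques.

On a regular instance, one pass through the menu identifies the right price vectors. The remaining task is to make the binding resources run out together. We express inventory in the coordinates of the optimal basis, which gives each useful price vector a *balance* of periods. Each epoch spends the balances down to a reserve, and the reserves shrink doubly exponentially.

Identifying the basis and then exhausting the resources is the plan of Li, Sun and Ye (2021). Shrinking epochs come from work on infrequent re-solving (Reiman and Wang 2008, Jasin and Kumar 2012, Bumpensanti and Wang 2020, Li, Wang and Zhang 2024), which obtains upper bounds of roughly $T^{2^{-\nu}}$ from $\nu$ linear programs without limiting switches. The exponent $2/(2^\nu+1)$ comes from the interaction of the two stages. Exploring for $m$ periods leaves the same uncertainty as a known-demand problem with horizon $T^2/m$, and the best $m$ solves $m\approx f_\nu(T^2/m)$.

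#### 1.2.2. Lower bound techniques.

The lower bounds must cover policies that observe every sale and time their switches freely. We show that a good policy must hold a reserve in every balance, because the other price vectors perturb it and a negative balance is costly to repair. It must later return to every useful price vector to spend that reserve. Counting these returns adapts the cover-time argument of Simchi-Levi and Xu (2023) and SXZ, with remaining inventory as the clock.

For fixed $\nu$, $f_\nu$ has the order of the critical function that Bartroff (2006) found for sampling a one-dimensional Brownian motion in stages. His lower bound also iterates $x\mapsto\sqrt{x\log x}$, for stages whose lengths are fixed when they begin.

**Roadmap.** Section 2 gives the model. Sections 3 and 4 treat known and unknown demand. Section 5 discusses degenerate instances, and Section 6 concludes. The proofs are in the appendices.

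## 2. Problem Formulation

**BNRM setup.** We use the model of SXZ with $d\ge1$. Action $k\in[K]$ posts the price vector $\mathbf p_k$ and draws an independent demand vector $\mathbf Q_k\in[0,1]^n$. It earns $R_k=\mathbf p_k^\top\mathbf Q_k$ and consumes $C_{ik}=(A\mathbf Q_k)_i$ of resource $i$. We choose units so that $R_k,C_{ik}\in[0,1]$, and write $r_k,c_{ik}$ for the means. Time is resource $0$, with $C_{0k}=1$.

In BwK the joint law of reward and consumption is arbitrary. All our theorems hold for both models.

**Regime for regret analysis.** Resource $i$ starts with $b_iT$ units, where $b_i>0$ and $b_0=1$. Let $B_i(t)$ be its stock after $t$ periods. The season ends at the first time $\tau$ at which $\tau=T$ or some stock is negative. A period that makes a stock negative earns nothing.

**Switching constraint and regret.** A switch occurs when consecutive periods use different actions. An $s$-switch policy is a nonanticipating, possibly randomized policy that makes at most $s$ switches almost surely.

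Let $\mathsf{Rev}$ denote expected revenue, and let $\pi^*[s]$ be an optimal $s$-switch policy that knows the distributions. The *regret* of a policy $\phi$ and the *switching gap* of an instance are

$$\mathsf{Reg}(\phi)=\mathsf{Rev}(\pi^*[\infty])-\mathsf{Rev}(\phi),\qquad G_s(T)=\mathsf{Reg}(\pi^*[s]).$$

## 3. Warm-up: Network Revenue Management with Known Demand

### 3.1. The Deterministic Linear Program

The deterministic linear program (DLP) is

$$\mathsf J^{\mathsf{DLP}}=\max\Big\{\sum_k r_kx_k:\ \sum_k c_{ik}x_k\le b_iT\ \ (0\le i\le d),\ \ \mathbf x\ge0\Big\}.$$

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm.

**Definition 1.** Let $\delta\in(0,1)$. An instance is *$\delta$-regular* if there are sets $S\subseteq[K]$ and $I\subseteq\{0,\dots,d\}$, of a common size $\Lambda\ge1$, with the following properties.

- **(R1)** The matrix $M=(c_{ik})_{i\in I,k\in S}$ has entries at least $\delta$, and $\|M^{-1}\|\le1/\delta$. The entries of $\mathbf y=M^{-1}\mathbf b_I$ and $\boldsymbol\lambda^\top=\mathbf r_S^\top M^{-1}$ are at least $\delta$. So are the slacks $b_i-\sum_{k\in S}c_{ik}y_k$ for $i\notin I$, and the reduced costs $\Delta_k=\boldsymbol\lambda^\top\mathbf c_{I,k}-r_k$ for $k\notin S$.
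- **(R2)** For $k\in S$, all eigenvalues of the covariance matrix of $(C_{ik})_{i\in I\setminus\{0\}}$ are at least $\delta$.

Under (R1), $T\mathbf y$ is the unique optimal solution of the DLP. We call the actions in $S$ *basic*.

Regularity is generic. Fix $A$ and demand distributions with nonsingular covariance, such as independent Bernoulli demands with means in $(0,1)$. For almost all prices and inventories, the DLP is primal and dual nondegenerate. The binding rows of $A$ are then linearly independent, so the covariances in (R2) are nonsingular and $M$ is positive. The instance is therefore $\delta$-regular for some $\delta$.

Throughout, $c,C,\kappa_0,T_0$ denote positive constants that depend only on $K,d,\delta$.

The vector of *balances* is

$$\mathbf Y(t)=M^{-1}\mathbf B_I(t).$$

Using a basic action $k$ lowers $Y_k$ by one on average and adds mean-zero noise to the other balances.

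### 3.2. Lower Bounds

SXZ show that the switching gap is linear when $s<\Lambda-1$. We treat all larger budgets.

**Theorem 1.** *Consider any $\delta$-regular instance with $\Lambda\ge2$. For all $T\ge1$ and $s\ge\Lambda-1$,*

$$1+G_s(T)\ \ge\ c\,f_\nu(T),\qquad \nu=\lfloor s/(\Lambda-1)\rfloor .$$

The proof is in Appendix C. It shows that a policy with regret well below $f_\nu(T)$ must, with high probability, use every basic action in each of $\nu+1$ disjoint intervals.

### 3.3. Upper Bounds

For a scale $H\ge1$ and $l\ge0$, put

$$u_l=H^{2^{-l}},\qquad \chi_l=1+\log u_l,\qquad a_l=u_l\,\chi_l^{1-2^{-l}}. \tag{2}$$

> **Algorithm 1 (Reserve and Rebalance).**
> *Input:* a basis $(S,I)$, a number of epochs $\nu\ge1$, a scale $H\ge4$ and a multiplier $\kappa$.
>
> 1. Lower $\nu$, if necessary, until $u_{\nu-1}\ge4$. Set $h_l=\kappa a_l$ for $1\le l<\nu$, and $h_\nu=0$.
> 2. In epoch $l=1,\dots,\nu$, compute $\widehat{\mathbf Y}=\widehat M^{-1}\mathbf B_I$ from the current stock and an estimate $\widehat M$ of $M$. Use each $k\in S$ for $\lfloor(\widehat Y_k-h_l)^+\rfloor$ consecutive periods. Start with the posted action if it lies in $S$.
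> 3. Keep the last action until the season ends.

With known demand we take $\widehat M=M$, $H=T$ and $\kappa=\kappa_0$. Each epoch makes at most $\Lambda-1$ switches.

**Theorem 2.** *Under the hypotheses of Theorem 1, $G_s(T)\le Cf_\nu(T)$, and Algorithm 1 attains this bound for $T\ge T_0$. If instead $\Lambda=1$, then $G_0(T)\le C$. Condition (R2) is not needed.*

## 4. Blind Network Revenue Management

A learning policy knows $T$, $\mathbf b$, $A$ and the prices. It knows neither the demand distributions nor $S$, $I$ or $\Lambda$.

### 4.1. Upper Bounds

> **Algorithm 2 (Explore, Reserve and Rebalance).**
> *Input:* a budget $s\ge K+d$ and a multiplier $\kappa$.
>
> 1. Set $\nu=\lfloor(s-K)/d\rfloor$ and $m=\lceil\kappa^3\log T+g_\nu(T)\rceil$.
> 2. Use each action for $m$ consecutive periods. Find an optimal basis $(S,I)$ of the DLP built from the empirical means.
> 3. Run Algorithm 1 with $H=T^2/m$. In epoch 1, estimate $M$ from the data of step 2. In later epochs, estimate it from the data of epoch 1. If an estimate is undefined or singular, stop switching.

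Exploration takes $K-1$ switches. Entering $S$ takes at most one more, and each epoch takes at most $d$. The total is at most $K+\nu d\le s$ on every instance. Only one linear program is solved.

**Theorem 3.** *Let $s\ge K+d$, $T\ge T_0$ and $\kappa_0\le\kappa\le\log T$. On every instance satisfying (R1), Algorithm 2 has*

$$\mathsf{Reg}\ \le\ C\kappa^3\big(\log T+g_\nu(T)\big),\qquad \nu=\lfloor (s-K)/d\rfloor .$$

The choice $\kappa=\kappa_0$ gives the optimal order. If $\delta$ is unknown, $\kappa$ can be any slowly diverging function of $T$. Theorems 2 and 3 are proved in Appendix B.

### 4.2. Lower Bounds

We use the network from the lower bound of SXZ, with $b_i=1/2$ for $i\ge1$. One product has price 1 and consumes nothing. For each $i\in[d]$, another product has price 0 and consumes one unit of resource $i$.

**Theorem 4.** *Let $K\ge d+2$ and let $\delta\le\delta_0(d)$, a positive constant. For every $T\ge T_0$, every $s\ge0$ and every $s$-switch learning policy on this network, there is a $\delta$-regular instance with independent Bernoulli demands on which*

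$$\mathsf{Reg}\ \ge\ \begin{cases}cT,& s<K+d,\\ c\big(\log T+g_\nu(T)\big),& \nu=\lfloor(s-K)/d\rfloor\ge1.\end{cases}$$

**Proof idea.** A policy with regret below $g$ must try all actions within about $g$ periods, and the last one it tries may be nonbasic. It then needs $d+1$ switches to visit all the basic actions. When it reaches the last of them, it has only about $g$ samples of an action that it must still use $\Omega(T)$ times. The other balances are therefore uncertain by $T/\sqrt g$. This forces reserves as large as those of a known-demand problem with horizon $T^2/g$, and the argument of Theorem 1 takes over. Appendix D gives the proof.

SXZ also measure regret against $\pi^*[s]$. For $s\ge K+d$, Theorem 4 holds for that benchmark too, because Theorem 2 gives $G_s(T)\le Cf_{\nu+1}(T)\le C\sqrt{g_\nu(1+\log g_\nu)}$, which is of lower order.

### 4.3. Implications

**The budget needed to match free switching.** On a regular instance with known demand, the gap is bounded if and only if $s\ge(\Lambda-1)\log_2\log T-O(1)$. With unknown demand, the least budget giving $O(\log T)$ regret on all $\delta$-regular instances is

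$$d\log_2\frac{\log T}{\log\log T}+O(1).$$

The leading term does not involve $K$.

**Regret impact of resource constraints.** In (1), the menu sets the length of a phase and the resources shift the thresholds. On regular instances these roles are reversed. For $K=20$ and $d=2$, the exponent in (1) is $2/3$ for all $22\le s\le40$. On regular instances it is $2/5$ at $s=24$ and $2/9$ at $s=26$.

**One policy for both regimes.** The worst-case guarantee can be kept at a cost of $K$ switches.

**Corollary 1.** *Fix $\mathbf b$ and $\delta$, and let $K\ge d+2$ and $s\ge2K+d$. There is an $s$-switch policy whose regret is $O(\log T+g_\nu(T))$ on $\delta$-regular instances and, on every instance, at most the rate (1) for budget $s-K$.*

## 5. Discussions on Degenerate Instances

Actions that tie in the DLP can differ in revenue by order $\sqrt T$ through their variances (Li, Wang and Zhang 2026). The best way to break such a tie may keep changing, as in optimal switching between Brownian motions (Mandelbaum et al. 1990).

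Take $K=d=n=3$ and $A=2\,\mathrm{Id}$, suspending our normalization of units. Every resource starts with $T/2$ units. Under action $k$, product $k$ has price $1$ and Bernoulli$(1/2)$ demand. The other two products have price $1/2$ and demand exactly $1/2$.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, on this instance, for every $T$ divisible by 4 and every $s\ge0$,*

$$G_s(T)\ \ge\ \frac{c\sqrt T}{s+1}-C .$$

The proof is in Appendix E. By contrast, in quantity-based NRM, $O(\log\log T)$ re-solves give bounded regret even under degeneracy (Bumpensanti and Wang 2020).

## 6. Concluding Remarks

On regular instances, the switches that follow one pass through the menu are best spent on balancing inventory. Each group of $d$ such switches roughly halves the regret exponent.

Three limitations remain. We have not optimized the dependence on $K$, $d$ and $\delta$. Theorem 4 is a minimax bound on one network, whereas Theorem 1 holds instance by instance. Finally, we do not know whether $\sqrt T/s$ is the largest possible order of the switching gap on degenerate instances.

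## Appendix A. Preliminaries

We write $x^-=\max(-x,0)$. The outcomes of each action are read in order from an i.i.d. tape. The policy's random seed belongs to $\mathcal F_0$, so the action $k_{t+1}$ is $\mathcal F_t$-measurable.

### A.1. The scales

From (2), $\chi_{l+1}\le\chi_l\le2\chi_{l+1}$ and $\chi_l\le u_l\le a_l\le u_l^2$. Hence

$$a_{l+1}\le\sqrt{a_l\chi_l}\le2a_{l+1},\qquad \frac{a_{l+1}}{a_l}\le\sqrt{\frac{\chi_l}{u_l}}\le1,\qquad f_\nu(H)=\sqrt{a_{\nu-1}}. \tag{3}$$

We also claim that $g=g_\nu(T)$ satisfies

$$g\le f_\nu(T^2/g)\le\sqrt3\,g. \tag{4}$$

Put $\theta=2^{-\nu}$, $v=T^{2\theta/(1+\theta)}$, $\chi=1+\log v$ and $\beta=(\frac12-\theta)/(1+\theta)$. Then $g=v\chi^\beta$ and $1\le g\le v^{3/2}\le T$, so $H=T^2/g$ lies in $[T,T^2]$. We get $H^\theta=v\chi^{-\beta\theta}$ and $\chi\le1+2\theta\log H\le3\chi$. Since $\frac12-\theta-\beta\theta=\beta$, (4) follows.

### A.2. Loss and balances

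Let $N_k(t)$ count the uses of action $k$ up to time $t$, and let $N_\circ(t)=\sum_{k\notin S}N_k(t)$. Define

$$W(t)=\boldsymbol\lambda^\top\mathbf B_I(t)=\mathbf r_S^\top\mathbf Y(t),\qquad L=1+W(\tau)^++N_\circ(\tau).$$

**Lemma 1.** *Under (R1), every policy satisfies the following up to time $\tau$.*

*(a) The decrements of $W$ lie in $[0,\|\boldsymbol\lambda\|_1]$ and have conditional mean at least $\delta^2$. Moreover $\delta^3T\le W(0)\le T$, $W\le\sum_kY_k^+$ and $\|\mathbf Y\|\le C(1+W^+)$.*

*(b) The decrements of $Y_j$ have absolute value at most $1/\delta$. Under a basic action $k$ their mean is $\mathbb 1\{j=k\}$. If (R2) holds and $k\ne j$, their variance is at least $\delta/d$.*

*(c) $c\,\mathbb EL-C\le\mathsf J^{\mathsf{DLP}}-\mathsf{Rev}\le C\,\mathbb EL$.*

*Proof.* (a) The mean decrement is $\boldsymbol\lambda^\top\mathbf c_{I,k}$. It is at least $\delta^2$ for $k\in S$ and at least $\Delta_k$ otherwise. Also $W(0)=T\mathbf r_S^\top\mathbf y$ and $\sum_ky_k\le1$. For the last bound, note that $B_i\ge-1$, that $\sum_{i\in I}\lambda_i(B_i+1)=W+\|\boldsymbol\lambda\|_1$, and that $\|\boldsymbol\lambda\|_1\le\Lambda/\delta$.

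(b) The decrement is $\boldsymbol\omega^\top\mathbf C_{I,k}$, where $\boldsymbol\omega^\top$ is row $j$ of $M^{-1}$. This gives the bound and the mean. For basic $k\ne j$ we have $\boldsymbol\omega^\top(\mathbf c_{I,j}-\mathbf c_{I,k})=1$, and the time coordinate cancels in this difference. The other coordinates of $\boldsymbol\omega$ thus have squared Euclidean norm at least $1/d$. Apply (R2).

(c) We have $r_k=\boldsymbol\lambda^\top\mathbf c_{I,k}-\Delta_k$, with $\Delta_k=0$ on $S$, and $W(0)=\mathsf J^{\mathsf{DLP}}$. Optional stopping gives

$$\mathbb E\sum_{t\le\tau}r_{k_t}=\mathsf J^{\mathsf{DLP}}-\mathbb EW(\tau)-\mathbb E\sum_{t\le\tau}\Delta_{k_t}.$$

The left side is within 1 of $\mathsf{Rev}$. Finally, $W(\tau)\ge-C$, and $\delta\le\Delta_k\le C$ off $S$. ∎

Let $\boldsymbol\Xi(t)$ be the sum of the centered decrements of $\mathbf Y$ over the periods up to $t\wedge\tau$ that use basic actions. It is a martingale with bounded increments. For $t\le t'\le\tau$ and $j\in S$,

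$$\Big|Y_j(t)-Y_j(t')-\big(N_j(t')-N_j(t)\big)\Big|\le\|\boldsymbol\Xi(t')-\boldsymbol\Xi(t)\|+\frac{N_\circ(t')-N_\circ(t)}{\delta}. \tag{5}$$

## Appendix B. Proofs of Theorems 2 and 3 and Corollary 1

We treat both algorithms together. For known demand, set $m=0$ and take all estimation errors to be zero. We prove that, for $T\ge T_0$ and $\kappa_0\le\kappa\le\log T$,

$$\mathbb EL\le C\big(m+\kappa f_\nu(H)\big). \tag{6}$$

If Algorithm 1 lowers $\nu$, the new value has $f_\nu(H)\le u_{\nu-1}<16$. So it suffices to prove (6) when $u_{\nu-1}\ge4$.

Uniformly in $\nu$ and $\kappa$ we have $m=o(T)$, and so $T\le H\le T^2$. Every $b_i$ is at least $\delta^2$. Exploration therefore ends before $\tau$, and it leaves all balances in $[\delta T/2,2T]$.

For large $\kappa_0$ and $T_0$ we have $h_1\le\delta T/8$. In the learning case this follows from $\kappa a_1\le T\sqrt{2/\kappa}$. Put $h_0=T$. By (3), for $1\le l<\nu$,

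$$h_{l+1}\le h_l/2,\qquad h_l^2\ge\kappa h_{l-1}\chi_{l-1}/4,\qquad h_{l-1}\le\kappa u_{l-1}^2. \tag{7}$$

**Step 1: the clean event.** Consider three conditions.

1. All exploration means are accurate to $\sqrt{\log T/m}\le\kappa^{-3/2}$.
2. The means of the tape entries scheduled for epoch 1 are accurate to $C\sqrt{\log T/T}$.
3. For all $i\notin I$ and $t\le\tau$, the quantity $U_i(t)=B_i(t)-\sum_{k\in S}c_{ik}Y_k(t)$ is at least $\delta T/2$.

The first fails with probability at most $C/T$, by Hoeffding's inequality. When it holds and $\kappa_0$ is large, the empirical DLP satisfies (R1) with the true $(S,I)$ and margin $\delta/2$. The algorithm then finds the true basis.

Let $\mathrm{err}_l=\|\widehat{\mathbf Y}-\mathbf Y\|$ at the start of epoch $l$. Since $\widehat{\mathbf Y}-\mathbf Y=\widehat M^{-1}(M-\widehat M)\mathbf Y$, an estimate close to $M$ gives

$$\mathrm{err}_l\le C\|\widehat M-M\|\,\|\mathbf Y\|. \tag{8}$$

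In particular $\mathrm{err}_1\le\delta T/8$. Epoch 1 thus schedules each basic action at least $\delta T/4-1$ times. Conditionally on the exploration data, Hoeffding's inequality shows that the second condition fails with probability at most $C/T$.

The process $U_i$ starts at $\delta T$ or more and moves by $o(T)$ during exploration. Afterwards it is a martingale with bounded increments, so Azuma's inequality gives the same failure bound for the third condition.

As $L\le CT$, failures contribute $O(1)$ to $\mathbb EL$. On the clean event, $N_\circ(\tau)\le Km$.

**Step 2: leftover value comes from negative balances.** On the clean event,

$$W(\tau)\le C\|\mathbf Y(\tau)^-\|. \tag{9}$$

Indeed, some $B_i(\tau)\le0$. If $i\in I$, then $\sum_kM_{ik}Y_k\le0$, so $\delta\sum_kY_k^+\le\sum_kY_k^-$. If $i\notin I$, the third condition gives $\sum_kY_k^-\ge\delta T/2\ge\delta W(\tau)/2$.

**Step 3: one epoch.** Let $X_l$ equal $1+\mathrm{err}_l$ plus the largest distance that $\boldsymbol\Xi$ moves from its starting value during epoch $l$. Suppose all balances start the epoch at $h_l$ or above. By (5) they stay at or above $h_l-X_l$. If the epoch is completed, they end within $X_l$ of $h_l$.

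Call an epoch $l<\nu$ *good* if $X_l\le h_l/2$. Suppose epoch $l$ is reached, the first two conditions hold, and all earlier epochs were good. By induction and (7), its starting balances lie in $[h_l,2h_{l-1}]$. Its scheduled length and its starting value of $W$ are then at most $Ch_{l-1}$.

If $l<\nu$, we also have $1+\mathrm{err}_l\le h_l/4$ for large $\kappa_0$, as we now check. For $l=1$, (8) gives

$$\mathrm{err}_1\le CT\sqrt{\log T/m}\le Ca_1=Ch_1/\kappa.$$

For $l\ge2$, first note that $h_{l-1}\log T/T\le4\chi_{l-1}$. This follows from $h_{l-1}\le T$ if $u_{l-1}\ge T^{1/4}$, and from $h_{l-1}\le\kappa\sqrt T$ otherwise. Then (7) and (8) give

$$\mathrm{err}_l\le Ch_{l-1}\sqrt{\log T/T}\le C\sqrt{h_{l-1}\chi_{l-1}}\le Ch_l/\sqrt\kappa .$$

By the maximal form of Azuma's inequality, epoch $l<\nu$ therefore fails to be good with conditional probability at most

$$C\exp(-ch_l^2/h_{l-1})\le C\exp(-c\kappa\chi_{l-1})\le Cu_{l-1}^{-3}.$$

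**Step 4: summing up.** There are three cases on the clean event.

- The first epoch that is not good is some $l<\nu$. Then $W(\tau)\le Ch_{l-1}$ by monotonicity. These events contribute at most $C\kappa\sum_{l<\nu}u_{l-1}^{-1}\le C\kappa$ to $\mathbb EL$.
- The season ends before epoch $\nu$, with all epochs good. Then $\mathbf Y(\tau)\ge0$, and $W(\tau)\le0$ by (9).
- Epoch $\nu$ is reached after good epochs. Then $W(\tau)\le CX_\nu$. This follows from (9) if the season ends during the epoch, and from monotonicity of $W$ otherwise.

In the last case, Doob's inequality bounds the expected movement of $\boldsymbol\Xi$ by $C\sqrt{h_{\nu-1}}$. By (8) and the variance of a sample mean, the expected contribution of $\mathrm{err}_\nu$ is at most $CT/\sqrt m=C\sqrt H$ if $\nu=1$. If $\nu\ge2$, it is at most $Ch_{\nu-1}/\sqrt T\le C\sqrt{h_{\nu-1}}$. All these terms are at most $C\sqrt\kappa f_\nu(H)$, which proves (6).

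Apply (6) with known demand, $\kappa=\kappa_0$ and large $\nu$. Lemma 1(c) then gives $|\mathsf{Rev}(\pi^*[\infty])-\mathsf J^{\mathsf{DLP}}|\le C$, a bound that is trivial for $T<T_0$. Consequently every policy satisfies

$$c\,\mathbb EL\le1+\mathsf{Reg}\le C\,\mathbb EL. \tag{10}$$

Theorem 2 follows from (6) and (10). When $\Lambda=1$, epochs cost no switches, so $\nu$ can be arbitrarily large. Theorem 3 follows because $f_\nu(T^2/m)\le f_\nu(T^2/g_\nu)\le\sqrt3\,g_\nu$ by (4). ∎

**Proof of Corollary 1.** Run Algorithm 2 with a large constant $\kappa$, suitable for margin $\delta/4$. After exploration, test whether the empirical means satisfy (R1) with margin $\delta/2$. If they do, continue. Otherwise run the LS-2SLP policy of SXZ on the remaining problem, with budget $s-K$.

When the exploration means are accurate, every $\delta$-regular instance passes the test, and every passing instance satisfies (R1) with margin $\delta/4$. By (6) and Lemma 1(c), applied conditionally on the exploration data, passing contributes $O(\log T+g_\nu)$ to $\mathsf J^{\mathsf{DLP}}-\mathsf{Rev}$.

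If the test fails, exploration has lowered the DLP value by $O(m)$. Theorems 2 and 3 of SXZ show that, with inventories proportional to the horizon, LS-2SLP earns the DLP value up to the rate (1) for its budget. Finally $m=O(\sqrt T)$, since $\nu\ge2$. ∎

## Appendix C. Proof of Theorem 1

Fix a $\delta$-regular instance and any policy. Below, $\sigma\le\tau$ is an arbitrary stopping time, and

$$\sigma(w)=\min\{t:W(t)\le w\}\wedge\tau .$$

An interval of periods is *covered* if every basic action is used in it. A covered interval contains at least $\Lambda-1$ switches.

### C.1. Reserves are necessary

**Lemma 2.** *Let $j\in S$.*

*(a) $\mathbb E\,Y_j(\sigma)^-\le C\,\mathbb EL$.*

*(b) If $1\le z\le c\sqrt w$, then*

$$\mathbb P\big(W(\sigma)\ge w,\ Y_j(\sigma)\le z\sqrt w\big)\le e^{Cz^2}\,\mathbb EL/\sqrt w .$$

*Proof.* Let $Z=Y_j-(1+1/\delta)N_\circ$ up to time $\tau$, and let $Z$ fall by one per period afterwards. By Lemma 1(b), each decrement $\xi$ of $Z$ satisfies

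$$|\xi|\le C_1:=1+2/\delta,\qquad \mathbb E[\xi\mid\text{past}]\ge0,\qquad \mathbb E[\xi^2\mid\text{past}]\ge\delta/d .$$

So $Z^-$ is a submartingale. We have $Y_j^-\le Z^-$, and $Z(\tau)^-\le CL$ by Lemma 1(a). This proves (a).

For (b), call the event $F$. Set $n_0=\lfloor w/(2\|\boldsymbol\lambda\|_1)\rfloor$ and $\tau'=\max(\tau,\sigma+n_0)$. The hypothesis makes $w$ large, so $n_0/w$ is bounded below. On $F\cap\{\tau<\sigma+n_0\}$ we have $W(\tau)\ge w/2\ge\delta n_0$. Hence $Z(\tau')^-\le CL$ on all of $F$.

Suppose $0<\theta\le1/C_1$. The inequality $e^x\ge1+x+x^2/3$ on $[-1,1]$ gives $\mathbb E[e^{\theta\xi}\mid\text{past}]\ge e^{\gamma\theta^2}$, with $\gamma=\delta/(6d)$. So $\exp(-\theta Z(t)-\gamma\theta^2(t-\sigma))$ is a submartingale from time $\sigma$ on.

Let $P$ be the probability, given $\mathcal F_\sigma$, that $Z\le-\sqrt w$ at some time in $[\sigma,\sigma+n_0]$. On $F$, either $P=1$, or optional stopping at the first such time or at $\sigma+n_0$ gives

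$$e^{-\theta z\sqrt w}\le e^{\theta\sqrt w+1}\big(P+e^{-\gamma\theta^2n_0}\big).$$

Take $\theta=C_2z/\sqrt w$, where the constant $C_2\ge1$ satisfies $\gamma C_2n_0/w\ge4$. This choice is admissible if the constant $c$ in the hypothesis is small. It gives

$$P\ge e^{-3C_2z^2}-e^{-4C_2z^2}\ge e^{-4C_2z^2}.$$

Optional stopping for $Z^-$ now yields $\sqrt w\,e^{-4C_2z^2}\,\mathbb P(F)\le\mathbb E[Z(\tau')^-\mathbb 1_F]\le C\,\mathbb EL$. ∎

### C.2. Reserves must be spent

**Lemma 3.** *There is a constant $c_0>0$ such that, for all $w\ge1$ and $x>0$,*

$$\mathbb P\Big(W(\sigma)\le w,\ \min_{j\in S}Y_j(\sigma)\ge x,\ (\sigma,\sigma(c_0x)]\text{ is not covered}\Big)\le C\Big(\frac w{x^2}+\frac{\mathbb EL}x\Big).$$

*Proof.* The drift of $W$ gives $\mathbb E[(\tau-\sigma)\mathbb 1\{W(\sigma)\le w\}]\le Cw$. By Doob's and Markov's inequalities, we may discard an event of the stated probability and assume that

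$$\max_{t\ge\sigma}\|\boldsymbol\Xi(t)-\boldsymbol\Xi(\sigma)\|\le x/4\quad\text{and}\quad L\le c_0x.$$

From time $\sigma(c_0x)$ on we then have $1+W^+\le2c_0x$. For small $c_0$, Lemma 1(a) gives $\|\mathbf Y\|\le x/4$ at those times, and also $N_\circ(\tau)/\delta\le x/4$.

So $\sigma<\sigma(c_0x)$, and each balance falls by at least $3x/4$ between these two times. The right side of (5) is at most $x/2$. Hence each basic action is used. ∎

### C.3. Iterating over scales

**Lemma 4.** *There is a constant $\alpha_0>0$ such that, for all $\alpha\in(0,\alpha_0]$ and $p>0$, some $\epsilon=\epsilon(\alpha,p,K,d,\delta)>0$ has the following property. Let $H\ge1$ and $0\le l_0<\nu$. Suppose that $\alpha a_{l_0}\le W(0)$ and $\mathbb EL\le\epsilon f_\nu(H)$. Then, with probability at least $1-p$, the interval $(\sigma(\alpha a_{l_0}),\tau]$ contains $\nu-l_0$ disjoint covered intervals.*

*Proof.* Write $f=f_\nu(H)$. Since $L\ge1$, we have $u_{\nu-1}\ge f\ge1/\epsilon$. All the scales $u_l$ with $l<\nu$ are therefore large when $\epsilon$ is small.

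For $l_0\le l<\nu$, put $\sigma_l=\sigma(\alpha a_l)$ and $w_l=\alpha a_l/2$. Put $\sigma_\nu=\tau$. Outside an event of probability $\epsilon/\alpha$ we have $L\le\alpha f^2=\alpha a_{\nu-1}$. In that case $w_l\le W(\sigma_l)\le2w_l$ for all these $l$.

Let $z_l=\zeta\sqrt{\chi_l}$ for $l\le\nu-2$. Here the constant $\zeta$ is chosen so that the factor $e^{Cz_l^2}$ of Lemma 2(b) equals $(eu_l)^{1/8}$. Let $z_{\nu-1}=z_*$, a large constant. For small $\epsilon$, we have $1\le z_l\le c\sqrt{w_l}$ for all $l$.

Set $x_l=z_l\sqrt{w_l}$ and $\alpha_0=c_0^2\zeta^2/2$. By (3), $c_0x_l\ge\alpha a_{l+1}$ for $l\le\nu-2$. Thus $\sigma(c_0x_l)\le\sigma_{l+1}$ for all $l<\nu$.

By Lemmas 2(b) and 3, the probability that $L\le\alpha f^2$ and $(\sigma_l,\sigma_{l+1}]$ is not covered is at most

$$C e^{Cz_l^2}\frac{\epsilon f}{\sqrt{\alpha a_l}}+\frac C{z_l^2}. \tag{11}$$

For $l\le\nu-2$, (3) gives $f/\sqrt{a_l}\le(\chi_l/u_l)^{1/4}$. So (11) is at most $C/\chi_l$ once $\epsilon\le\sqrt\alpha$. Since $\chi_l\ge2^{\nu-1-l}\log(1/\epsilon)$, these terms sum to at most $C/\log(1/\epsilon)$, whatever $\nu$ is.

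For $l=\nu-1$, (11) equals $Ce^{Cz_*^2}\epsilon/\sqrt\alpha+C/z_*^2$. Choose $z_*$ large and then $\epsilon$ small. ∎

**Proof of Theorem 1.** Take $H=T$ and $\alpha=\min(\alpha_0,c_0\delta,\delta^3)$. Suppose an $s$-switch policy has $\mathbb EL\le\epsilon f_\nu(T)$. Since $f_\nu(T)\le\sqrt T$, this forces $T\ge\epsilon^{-2}$.

For small $\epsilon$, Lemma 3 with $\sigma=0$, $w=T$ and $x=\delta T$ shows that $(0,\sigma(\alpha T)]$ is covered with probability at least $3/4$. Lemma 4 with $l_0=0$ gives $\nu$ later covered intervals with probability at least $3/4$.

With positive probability the policy then makes at least $(\nu+1)(\Lambda-1)>s$ switches, a contradiction. So $\mathbb EL>\epsilon f_\nu(T)$, and (10) completes the proof. ∎

## Appendix D. Proof of Theorem 4

### D.1. The instances

On the network of Section 4.2, the reward and the $d$ consumptions of an action are independent Bernoulli variables with means of our choice. We use the following types.

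| Type | Mean reward | Mean consumption |
|---|---|---|
| $i\le d$ | $\frac12+\frac1{8d}$ | $\frac12\mathbf 1+\frac14\mathbf e_i$ |
| $d+1$ | $\frac38$ | $\frac14\mathbf 1$ |
| $d+2,\dots,K$ | $\frac14$ | $\frac12\mathbf 1$ |
| $*$ | $\frac34$ | $\frac14\mathbf 1$ |

In the instance $\mathcal I$, action $k$ has type $k$. Then $S=[d+1]$, all constraints bind, $y_k=1/(d+1)$ and $\boldsymbol\lambda=(\frac14,\frac1{2d},\dots,\frac1{2d})$. The nonbasic actions, which include $K$, have reduced cost $1/4$.

The instance $\mathcal I^*$ differs from $\mathcal I$ only in giving action $K$ type $*$. There $S=\{K\}$, $I=\{0\}$, and the other actions have reduced cost at least $1/8$.

For distinct $k,j\in[d+1]$ and $\eta\in(0,1/4]$, the instance $\mathcal I_{kj}$ replaces the means of action $k$ in $\mathcal I$ by $1-\eta$ times its own means plus $\eta$ times those of $j$. This preserves $S$, $I$ and $\boldsymbol\lambda$. For a given stock, the new balances are related to those of $\mathcal I$ by

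$$Y_k'=\frac{Y_k}{1-\eta},\qquad Y_j'=Y_j-\frac{\eta Y_k}{1-\eta}, \tag{12}$$

and the others are unchanged.

All these instances and their relabelings are $\delta_0$-regular for some $\delta_0=\delta_0(d)$, and we may take $\delta=\delta_0$. In all of them $\tau\ge T/2$. Let $\bar L$ be the supremum of $\mathbb EL$ over this family. By (10) it suffices to bound $\bar L$ from below.

We use the data-processing inequality in the form

$$\mathbb P(F)\log\frac1{\mathbb P'(F)}\le \mathrm{KL}(\mathbb P\|\mathbb P')+\log2. \tag{13}$$

### D.2. The logarithmic term

This is the usual change of measure for bandits. Let $F=\{N_K(\tau)\le T/4\}$. Its probability is at least $1-4\bar L/T$ under $\mathcal I$ and at most $4\bar L/T$ under $\mathcal I^*$. The divergence between the laws of the two histories is at most $C\,\mathbb E_{\mathcal I}N_K(\tau)\le C\bar L$. By (13), $\bar L\ge c\log T$ for large $T$.

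### D.3. The main term

If $s<K+d$, put $g=\delta T/4$. Otherwise put $g=g_\nu(T)$, and assume $g\ge\log T$, since Section D.2 covers the other case. Suppose $\bar L\le\epsilon g$. Let $p=1/(10K!)$. We take $\epsilon$ small and $T$ large, independently of $s$.

**Step 1: the last action tried is nonbasic.** Run the policy in an environment that gives type $i$ to the $i$th distinct action it tries. Some ordering of $[K]$ agrees with the order of first uses with probability at least $1/K!$. Relabel the actions so that this ordering is $1,\dots,K$.

Let $E$ be the event that the actions used, listed by first use, form a prefix of $1,\dots,K$. This environment and $\mathcal I$ can be coupled to agree until $E$ is violated. Hence $\mathbb P_{\mathcal I}(E)\ge10p$.

Let $t_0$ be the number of periods before the first use of $K$, with $t_0=\tau$ if $K$ is never used. Its law is the same under $\mathcal I$ and $\mathcal I^*$, and $t_0\le L$ under $\mathcal I^*$. So $\mathbb P_{\mathcal I}(t_0>g)\le\epsilon$.

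From now on we work under $\mathcal I$. With probability at least $9p$, $E$ holds and $t_0\le g<\tau$. Periods $1,\dots,t_0+1$ then contain at least $K-1$ switches and end with the nonbasic action $K$.

**Step 2: the last basic action is poorly known.** Outside an event of probability $p$, both $L$ and $\max_t\|\boldsymbol\Xi(t)\|$ are at most $\sqrt\epsilon\,T$. By (5) and Lemma 1(a), every $k\in S$ then satisfies

$$|Y_k(t)-y_kT+N_k(t)|\le\delta T/4\quad(t\le\tau),\qquad |Y_k(\tau)|\le\delta T/4 .$$

So $N_k(\tau)\ge\delta T/2>g$, and every basic action is used after $t_0$.

Let $t_1$ be the first $t$ for which $(t_0,t+1]$ is covered, or $\tau$ if there is none. It is a stopping time, because $k_{t+1}$ is $\mathcal F_t$-measurable. The action $k=k_{t_1+1}$ is not used in $(t_0,t_1]$. Therefore, with probability at least $8p$, the event of Step 1 holds and this action satisfies

$$N_k(t_1)\le g,\qquad Y_k(t_1)\ge\delta T/2. \tag{14}$$

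Periods $t_0+1,\dots,t_1+1$ use at least $d+2$ distinct actions. The policy has thus made at least $K+d$ switches by period $t_1+1$. For $s<K+d$ this is already a contradiction, so assume $\nu\ge1$.

**Step 3: all balances are large at $t_1$.** Put $H=T^2/g$. Let $z=1$ if $\nu=1$, and let $z=\zeta_1\sqrt{\log T}$ otherwise, for a small constant $\zeta_1\le1/4$. Set

$$\eta=z/\sqrt g\le1/4,\qquad x=\eta\delta T/4=\delta z\sqrt H/4 .$$

For distinct $k,j\in S$, let $F_{kj}$ be the event that (14) holds for $k$ and $Y_j(t_1)<x$. Balances here are those of $\mathcal I$, so $F_{kj}$ is a function of the observed history.

On $F_{kj}$, (12) gives $Y_j'(t_1)\le-x$. Lemma 2(a), applied to $\mathcal I_{kj}$, yields

$$\mathbb P_{\mathcal I_{kj}}(F_{kj})\le C\epsilon g/x .$$

The event $F_{kj}$ depends on the tape of action $k$ only through its first $\lfloor g\rfloor$ entries. The other tapes have the same law in both instances. So (13) applies with divergence at most $Cg\eta^2=Cz^2$.

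- If $\nu=1$, then $x=\delta g/4$. Hence $\mathbb P_{\mathcal I}(F_{kj})\le C/\log(1/(C\epsilon))$.
- If $\nu\ge2$, then $g\le T^{2/5}\sqrt{1+\log T}$, and so $C\epsilon g/x\le T^{-1/3}$. Hence $\mathbb P_{\mathcal I}(F_{kj})\le C\zeta_1^2+C/\log T$.

For small $\zeta_1$ and $\epsilon$, the union of the events $F_{kj}$ has probability at most $p$. Since $x\le\delta T/2$, with probability at least $7p$ the event of Step 2 holds and $\min_jY_j(t_1)\ge x$.

**Step 4: counting the remaining switches.** By (3) and (4), $g\le f_\nu(H)\le\sqrt H$. Apply Lemma 3 with $\sigma=t_1$ and $w=T$. Its error term is at most $C(g/T+\epsilon)\le p$. So, with probability at least $6p$, the interval $(t_1,\sigma(c_0x)]$ is covered as well.

If $\nu\ge2$, then $a_1\le\sqrt{2H\log T}\le\sqrt2\,T$. A small constant $\alpha\le\alpha_0$ therefore satisfies $\alpha a_1\le\min(c_0x,W(0))$. Lemma 4 with $l_0=1$ supplies $\nu-1$ further disjoint covered intervals, outside an event of probability $p$. The constants are chosen in the order $p,\zeta_1,\alpha,\epsilon,T_0$.

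With probability at least $5p$, the policy thus makes $K+d$ switches by period $t_1+1$ and $\nu d$ more afterwards. But $K+(\nu+1)d>s$. This contradiction shows that $\bar L>\epsilon g$. ∎

## Appendix E. Proof of Theorem 5

Let $B=T/2$, which is even. We may assume that $B$ is large. Each period earns 1 on average and consumes at least two units in total, so inventory runs out before time $T$.

Let $Z_k(t)$ be the cumulative consumption of resource $k$ minus $t$. It takes a fair $\pm1$ step when action $k$ is used and stays put otherwise. Define

$$\mu=\max_kZ_k,\qquad X=\sum_kZ_k,\qquad D=3\mu-X\ge0,\qquad \rho=B-t-\mu .$$

Thus $\rho$ is the smallest stock. Call $k$ a *leader* if $Z_k=\mu$. The pair $(D,\rho)$ moves to one of two equally likely states.

| Action used | Next state |
|---|---|
| Not a leader | $(D+1,\rho-1)$ or $(D-1,\rho-1)$ |
| The only leader | $(D+2,\rho-2)$ or $(D-2,\rho)$ |
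| One of several leaders | $(D+2,\rho-2)$ or $(D+1,\rho-1)$ |

In particular, $D+\rho$ stays even.

**Step 1: a revenue identity.** Let $\tau'$ be the first time that $\rho\le1$. The season lasts $O(1)$ further periods in expectation. Since $\mathbb EX(\tau')=0$,

$$\mathsf{Rev}=\mathbb E\tau'+O(1)=B-\tfrac13\mathbb ED(\tau')+O(1).$$

Let $\Sigma_n$ be a simple random walk, and put $\psi(D,\rho)=\mathbb E|D+\Sigma_\rho|$. Let $e_t$ be the conditional expected increment of $\psi(D,\rho)$ from time $t$ to time $t+1$. As $\psi=D+O(1)$ at time $\tau'$,

$$\mathsf{Rev}=B-\tfrac13\psi(0,B)-\tfrac13\mathbb E\sum_{t<\tau'}e_t+O(1). \tag{15}$$

A non-leader gives $e_t=0$. For leaders, put $q=\mathbb P(\Sigma_{\rho-2}=D)$. A fair step raises the expected absolute value only when taken from zero. By parity, it follows that $\psi(D,\rho)-\psi(D,\rho-2)=q$. Conditioning on the first two steps then gives

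$$\tfrac12\big[\psi(D+2,\rho-2)+\psi(D-2,\rho-2)\big]=\psi(D,\rho)+q .$$

The function $\psi$ is even in $D$ and nondecreasing in both $|D|$ and $\rho$. So a leader gives $e_t\ge q$ when $D\ge1$. When $D=0$, we have $\psi(1,\rho-1)=\psi(0,\rho)$, and hence $e_t=q/2$.

**Step 2: unlimited switches.** Always use an action with the smallest $Z_k$. This action is a leader only when $D=0$.

From $(0,\rho)$ the state moves to $(1,\rho-1)$ with probability $1/2$. It then follows a simple random walk until it returns to $D=0$. By the classical first-return identity, this walk avoids zero for $\rho-1$ steps with probability $\mathbb P(\Sigma_\rho=0)\ge q/2$.

So each visit to $D=0$ before $\tau'$ is the last one with conditional probability at least $q/4=e_t/2$. Hence $\mathbb E\sum_{t<\tau'}e_t\le2$ for this policy.

**Step 3: limited switches.** Take any $s$-switch policy. Let $\sigma$ be the smaller of $B/2$ and the first time that $\max_k|Z_k|\ge\sqrt B$. Let $V$ count the periods up to $\sigma$ that use a leader.

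Before $\sigma$ we have $D\le4\sqrt B$ and $B/4\le\rho\le B$. The de Moivre–Laplace estimate gives $q\ge c/\sqrt B$ in this range. Therefore

$$\mathbb E\sum_{t<\tau'}e_t\ge c\,\mathbb EV/\sqrt B. \tag{16}$$

Split the periods up to $\sigma$ into at most $s+1$ runs of a single action. Suppose run $i$ uses action $k$ and starts when $\mu=\mu_i$. Let $\xi_i$ be the value of $(Z_k-\mu_i)^+$ at its end. The run raises $\mu$ by at most $\xi_i$, so $X(\sigma)\le3\sum_i\xi_i$.

During the run, $((Z_k-\mu_i)^+)^2$ starts at zero and has drift at most $\mathbb 1\{Z_k\ge\mu_i\}$. This indicator vanishes unless $k$ is a leader. Hence $\mathbb E\sum_i\xi_i^2\le\mathbb EV$, and the Cauchy–Schwarz inequality gives

$$\big(\mathbb EX(\sigma)^+\big)^2\le9(s+1)\,\mathbb EV. \tag{17}$$

Optional stopping gives $\mathbb EX(\sigma)^2=\mathbb E\sum_kZ_k(\sigma)^2=\mathbb E\sigma\le B/2$. So $\mathbb P(\sigma<B/2)\le1/2$, and $\mathbb E\sigma\ge B/4$. Since $\mathbb EX(\sigma)=0$ and $|X(\sigma)|\le4\sqrt B$,

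$$\mathbb EX(\sigma)^+=\tfrac12\mathbb E|X(\sigma)|\ge\frac{\mathbb EX(\sigma)^2}{8\sqrt B}\ge\frac{\sqrt B}{32}.$$

By (16) and (17), $\mathbb E\sum_{t<\tau'}e_t\ge c\sqrt B/(s+1)$. Comparing this with Step 2 in (15) proves the theorem. ∎
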